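# Nearly Shortest Honest Confidence Intervals for the Value Function in Multi-Stage Q-Learning with Bellman-Complete Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimal value of a dynamic treatment regime is built from nested maxima, which are not differentiable at nonrespondents. We ask how short a uniformly valid confidence interval for this value can be when the number $p$ of covariates grows and no margin or minimum-signal condition is imposed. We consider a fixed number $T$ of stages, two treatments, $n\ge p\log^4p$ patients, and correctly specified linear Q-functions, under boundedness and design conditions. If the linear model is also Bellman complete, as saturated models are, the shortest length is of order $\sqrt{p/(n\log p)}$, up to a factor $(\log\log p)^{T-1/2}$. Up to that factor, $T$ stages are no harder than one. The estimator, a theoretical construction, runs a Monte Carlo planner on a fitted simulator and uses deconvolution to supply the independent replicates that the planner needs. Completeness cannot simply be dropped. Without it, when $n\ge p\log^{30}p$ and some randomization probabilities are a negative power of $\log p$, the length must be at least of order $\sqrt{p/(n\log^{(T)}p)}$, where $\log^{(T)}$ is the $T$-fold iterated logarithm.

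**KEYWORDS** Bellman completeness; Minimax rate; Nonregularity; Q-learning; Value function inference

## 1. Introduction

A dynamic treatment regime chooses each of a patient's successive treatments from the information available at the time. The mean outcome under the best regime, called the optimal value, tells an investigator how much such tailoring can achieve. Q-learning estimates it by working backward through the stages, alternating a regression with a maximization over treatments.

Inference is difficult because the maximum has a kink at patients whose treatment effect is zero (Robins 2004; Chakraborty, Murphy, and Strecher 2010; Laber et al. 2014). Remedies for the value include online estimation (Luedtke and van der Laan 2016) and smoothing (Whitehouse et al. 2025). Zhu, Zeng, and Song (2019), our starting point, let the number of relevant covariates diverge. They threshold small estimated effects in the pseudo-outcome and adjust for the resulting bias. These limit theorems do not say how much of the bias can be removed uniformly. With $p$ covariates, individual effects are estimated with error of order $\sqrt{p/n}$, and a large share of patients may have effects below that level.

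For a single decision, the closest answer comes from nonsmooth functional estimation. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) showed that an $L_1$ norm can be estimated slightly better than by plug-in. For a one-stage Gaussian trial with $p$ equal strata, the result of Cai and Low gives the rate $\sqrt{p/(n\log p)}$. Meisami (2026) obtained the corresponding gain for linear bandits on the cube. Kong, Valiant, and Brunskill (2020) and Lee et al. (2023) obtained larger gains for contextual bandits under Gaussian or moment assumptions. With several stages, however, the quantity inside each maximum is itself a nonsmooth functional of the later stages, and it has no unbiased estimator to which these methods could be applied.

In this article, we show that essentially the whole logarithmic gain survives any fixed number of stages when the linear model is Bellman complete, that is, closed under the backward step of Q-learning. This is a standard assumption in reinforcement learning (Munos and Szepesvári 2008; Jin et al. 2020). Under the conditions of Section 3 and for $n\ge p\log^4p$, we determine the shortest length of an honest interval up to a power of $\log\log p$. The covariate distribution, the transitions and the error distributions are all unknown.

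We also show that the conclusion fails for every $T\ge2$ under correct specification alone, if small randomization probabilities are allowed. Wang, Foster, and Kakade (2021) showed that correct specification permits errors to grow exponentially with the horizon when a fixed regime is evaluated. Our separation occurs at a fixed horizon and is caused by nonregularity.

Section 2 describes the estimator, and Section 3 gives the properties of its components. Section 4 contains the main results and Section 5 a discussion. Proofs are in the Appendix.

## 2. Replicated Q-Learning for Dynamic Treatment Regimes

We observe $n$ independent copies of $(O_t,A_t,R_t)_{t=1}^T$. Here $O_t$ collects the covariates used at stage $t$, which may include earlier history, $A_t\in\{-1,1\}$ is the treatment, and $R_t$ is the reward. Let $H_t=(1,O_t^\top)^\top$ have dimension at most $p$. For $\theta=(\beta^\top,\psi^\top)^\top$, write
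$$z(h,a)=(h^\top,ah^\top)^\top,\qquad v(h,\theta)=\max_a z(h,a)^\top\theta=h^\top\beta+|h^\top\psi|.$$
The Q-functions are $Q_t(h,a)=z(h,a)^\top\theta_t$, and the optimal value is $V=Ev(H_1,\theta_1)$.

Put $Z_t=z(H_t,A_t)$, $Z_t^a=z(H_t,a)$, $\Sigma_t=EZ_tZ_t^\top$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. We add a stage 0 with $Z_0=1$, $R_0=0$ and $\theta_0=V$. Terms involving stage $T+1$ are zero. The backward step of Q-learning is the map
$$F_t(\theta)=\Sigma_t^{-1}E\{Z_t\,v(H_{t+1},\theta)\}.$$

A *design* is a joint law of $(H_t,A_t)_{t=1}^T$. Fix $\kappa\ge1$. A design is *regular* if both treatments have positive probability given $H_t$, each $\Sigma_t$ is invertible, and, for all $t$ and $a$,
$$EZ_t^aZ_t^{a\top}\preceq\kappa\Sigma_t,\qquad Z_t^{a\top}\Sigma_t^{-1}Z_t^a\le\kappa p\quad\text{almost surely}.\tag{1}$$
Since least squares is a contraction in $L_2$, the first inequality gives
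$$\|F_t(\theta)-F_t(\theta')\|_{\Sigma_t}\le\sqrt{2\kappa}\,\|\theta-\theta'\|_{\Sigma_{t+1}}.\tag{2}$$

A regular design is *complete* if $E\{v(H_{t+1},\theta)\mid Z_t\}$ is linear in $Z_t$ for every $\theta$ and every $t<T$. Lemma 1 below shows that a complete design defines a simulator: from $z=z(h,a)$ at stage $t$, one can draw the next covariate vector from a probability law $K_t(z,\cdot)$.

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. If any of the following steps is undefined, set $\hat V=0$.

**Step 1.** Run least-squares Q-learning on the first part to obtain $\bar\theta_T,\ldots,\bar\theta_0$. Let $\bar Q_t$ be the fitted Q-function truncated to $[-\kappa,\kappa]$, and put
$$S_t=\bar Q_t(H_t,A_t)-\max_a\bar Q_{t+1}(H_{t+1},a).$$

**Step 2.** Fit a simulator. Let $\mathbb P_n$ be the empirical measure of the second part, and let $\hat\Sigma_t,\hat F_t$ be the corresponding versions of $\Sigma_t,F_t$. Put $\varrho=(p\log\log p/n)^{1/2}$. For a design $\tilde P$ with matrices $\tilde\Sigma_t$ and maps $\tilde F_t$, define
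$$d(\tilde P)=\max_{t<T}\ \sup_{\|\theta-\bar\theta_{t+1}\|_{\hat\Sigma_{t+1}}\le\varrho}\big\|(\hat F_t-\tilde F_t)(\theta)-(\hat F_t-\tilde F_t)(\bar\theta_{t+1})\big\|_{\hat\Sigma_t}.$$
Choose $\tilde P$ to minimize $d$ to within $1/n$ among complete designs with $\hat\Sigma_t/3\prec\tilde\Sigma_t\prec3\hat\Sigma_t$. For measurability, search a countable family whose pairs $(\tilde\Sigma_t,\tilde F_t)_t$ are dense under locally uniform convergence.

For reward coefficients $b=(b_0,\ldots,b_T)$, the optimal value in this simulator is the known function $W(b)=\vartheta_0(b)$, where
$$\vartheta_T(b)=b_T,\qquad\vartheta_t(b)=b_t+\tilde F_t\{\vartheta_{t+1}(b)\}.$$
We shall estimate $W(b)$ at
$$b_t=b_t^0+\hat\Sigma_t^{-1}E\{Z_t(R_t-S_t)\},\qquad b_t^0=\hat\Sigma_t^{-1}\mathbb P_n(Z_tS_t)+(\hat F_t-\tilde F_t)(\bar\theta_{t+1}).\tag{3}$$
The expectation is over a new patient, and it is the only unknown in (3).

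**Step 3.** Suppose for now that we observe independent $y_t\sim N(b_t,\tau\tilde\Sigma_t^{-1})$, where $\tau=C_0/n$ and $C_0$ is a large constant depending on $(T,\kappa)$. Adding and subtracting an independent copy of the noise gives independent observations $y',y''$ with doubled covariance. Within this step, measure rewards in units of $(2\tau\kappa p)^{1/2}$. By (1), $z^\top y'_t$ and $z^\top y_t''$ then have variance at most one. Let $Q_t'(h,a)=z(h,a)^\top\vartheta_t(y')$.

We first describe an ideal planner. A *query* at $(t,z)$ returns $z^\top(b_t-y_t')$ plus a fresh $N(0,1)$ error. Fix an integer $J$. Set $\hat D_{t,0}=0$ and define recursively
$$\hat G_{t,j}(h)=\max_a\{Q_t'(h,a)+\hat D_{t,j}(z(h,a))\}-\max_aQ_t'(h,a),\qquad 0\le j\le J,$$
$$\hat D_{t,j}(z)=\{\text{mean of }4^j\text{ queries at }(t,z)\}+\sum_{i=1}^j\frac1{J4^{j-i}}\sum_{l=1}^{J4^{j-i}}\big\{\hat G_{t+1,i}(h_{il})-\hat G_{t+1,i-1}(h_{il})\big\}\tag{4}$$
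for $1\le j\le J$. The $h_{il}$ are drawn independently from the fitted kernel $\tilde K_t(z,\cdot)$, and every call uses fresh randomness. The planner draws $H_1$ from $\tilde P$ and returns $\hat G_{1,J}(H_1)$, truncated to $[-2^J,2^J]$.

Recursion (4) combines sparse sampling (Kearns, Mansour, and Ng 2002) with multilevel Monte Carlo (Giles 2008). Syed and Wang (2023) use such a recursion for repeatedly nested expectations.

The planner makes a fixed number $N$ of queries. Their locations $\mathcal L=(t_i,z_i)_{i\le N}$ depend neither on the answers nor on $y',y''$. Given $\mathcal L$ and $y'$, its output is a bounded function $\Psi_{\mathcal L}$ of the $N$ answers.

We do not have independent answers. We have only $x_i=z_i^\top(y''_{t_i}-y'_{t_i})$, and these may be perfectly correlated. Lemma 2 below replaces $\Psi_{\mathcal L}$ by a function $\tilde\Psi_{\mathcal L}$ of $x$ with nearly the same mean. Put
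$$\hat W=W(y')+E_{\mathcal L}\tilde\Psi_{\mathcal L}(x),$$
return to the original units, and truncate $\hat W$ to $[-\kappa,\kappa]$. We take $J$ to be the largest integer with $4^JJ^{2T-1}\le c_0\log p$, for a small constant $c_0$.

**Step 4.** Remove the Gaussian assumption. Let $\Phi(u)$ be the mean of $\hat W$ when $b_t=b_t^0+\tilde\Sigma_t^{-1/2}u_t$. This is a known function. For patient $i$ in the third part, let
$$U_i=\big(\tilde\Sigma_t^{1/2}\hat\Sigma_t^{-1}Z_{ti}(R_{ti}-S_{ti})\big)_{t=0}^T .$$
Draw $M\sim\mathrm{Poisson}(m)$ with $m=n'/2$. If $M\le n'$, report
$$\hat V=\Big\{\prod_{i=1}^M\big(1+m^{-1}U_i^\top\nabla\big)\Big\}\Phi(0).\tag{5}$$

## 3. Theoretical Properties

We use the following conditions.

**(A1)** The design is regular.

**(A2)** Treatments are sequentially randomized, each with positive probability given the history, and
$$E\{R_t+v(H_{t+1},\theta_{t+1})\mid\text{history through }A_t\}=Z_t^\top\theta_t .$$

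**(A3)** $|Z_t^{a\top}\theta_t|\le\kappa$ and $E(R_t^2\mid Z_t)\le\kappa$ almost surely.

**(A4)** The design is complete.

Let $\mathcal P$ be the class of laws satisfying A1–A3, and let $\mathcal P_c$ be the subclass that also satisfies A4. Throughout, $T$ and $\kappa$ are fixed and $p$ is large. Constants $c,C$ depend only on $T$, $\kappa$ and, where it appears, the confidence level. All $O_P$ statements are uniform over the class and the stated range of $n$.

*Remark 1.* The first inequality in (1) holds if the randomization probabilities are at least $1/\kappa$. The second bounds the leverage of a patient. For a regular design, A4 holds whenever the model is saturated, and more generally whenever the transition probabilities are linear in $Z_t$. Nothing is assumed about the distribution of treatment effects near zero.

**Lemma 1.** For a complete design and $t<T$, put
$$K_t(z,B)=z^\top\Sigma_t^{-1}E\{Z_t1(H_{t+1}\in B)\}.$$
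If $h$ is in the support of $H_t$, then $K_t(z(h,a),\cdot)$ is a probability law on the support of $H_{t+1}$. If $z_t$ is generated from these kernels under a fixed treatment sequence, then $E|z_t^\top\theta|\le\kappa^{t/2}\|\theta\|_{\Sigma_t}$ for every $\theta$.

The next lemma turns one correlated observation into independent replicates, in expectation.

**Lemma 2.** Let $N\ge2$, let $\Gamma$ be an $N\times N$ covariance matrix with $\operatorname{tr}\Gamma\le N$, and let $|\Psi|\le1$ be measurable. There is a smooth function $\tilde\Psi$ with $|\tilde\Psi|+\|\nabla\tilde\Psi\|\le N^{CN}$ such that, for all $\mu\in\mathbb R^N$,
$$\big|E\tilde\Psi\{N(\mu,\Gamma)\}-E\Psi\{N(\mu,I)\}\big|\le1/N.$$

The cost is governed by the trace of $\Gamma$, so it is $\exp(CN\log N)$ however strongly the answers are correlated. Averaging over query locations reduces the variance by a factor of order $p$. We can therefore afford almost $\log p$ queries, and the planner's error is almost $N^{-1/2}$ for any fixed $T$.

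The third lemma is a form of the Poisson estimator (Beskos et al. 2006). Its variance formula is an instance of the Fock space identity of Last and Penrose (2011).

**Lemma 3.** Let $\Psi$ be bounded and measurable, and put $\Phi(u)=E\Psi\{N(u,\tau I)\}$. Let $U_1,U_2,\ldots$ be iid with mean $u$ and $EU_iU_i^\top\preceq(m\tau/4)I$, and let $M\sim\mathrm{Poisson}(m)$ be independent of them. The right side $\hat\Phi$ of (5) satisfies, for every constant $w$,
$$E(\hat\Phi-w)^2\le E[\Psi\{N(u,\tau I)\}-w]^2 .$$

The following two theorems justify Steps 1–2 and Step 3, respectively. Write
$$\epsilon_{n,p}=\sqrt{\frac{p}{n\log p}}\,(\log\log p)^{T-1/2}.$$

**Theorem 1.** Under A1–A4 and $n\ge p\log^4p$, Step 2 is well defined with probability tending to one, and $W(b)-V=O_P(\epsilon_{n,p})$ for $b$ in (3).

**Theorem 2.** For every complete design $\tilde P$ and every $b$, the estimator of Step 3, before its final truncation, satisfies $E\{\hat W-W(b)\}^2\le C\epsilon_{n,p}^2$.

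## 4. Optimal Value Estimation

Fix $\alpha\in(0,1/2)$. An interval is *honest* over a class $\mathcal Q$ if it covers $V$ with probability at least $1-\alpha$ under every law in $\mathcal Q$. Let $L(\mathcal Q)$ be the infimum, over honest intervals, of the largest expected length over $\mathcal Q$.

**Theorem 3.** Let $p$ be sufficiently large and $n\ge p\log^4p$. There is a constant $C$ such that $\hat V\pm C\epsilon_{n,p}$ is honest over $\mathcal P_c$. If $\kappa\ge80$, then
$$c\sqrt{\frac p{n\log p}}\ \le\ L(\mathcal P_c)\ \le\ 2C\sqrt{\frac p{n\log p}}\,(\log\log p)^{T-1/2}.$$
The lower bound holds already for trials with all randomization probabilities equal to $1/2$.

*Remark 2.* Consider a balanced one-stage trial with $p$ equally likely strata and standard normal errors. If nobody responds, the plug-in Q-learning estimator has bias of order $\sqrt{p/n}$. If the effects are $\pm c\sqrt{p/n}$ with independent random signs and $c$ is small, each sign is misjudged with probability at least $1/4$, so every estimated regime loses order $\sqrt{p/n}$ in value. Since $\epsilon_{n,p}=o(\sqrt{p/n})$, the optimal value can be estimated more accurately, in the worst case, than it can be attained.

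*Remark 3.* Completeness is needed only approximately. The upper bound remains true under A1–A3 if some complete design $P^*$ has $\Sigma_t/2\preceq\Sigma_t^*\preceq2\Sigma_t$ and each $F_t-F_t^*$ is $(\log p)^{-1/2}$-Lipschitz in the norms of (2). Appendix A.2 gives the reason.

*Remark 4.* Zhu, Zeng, and Song (2019) allow far more candidate covariates than patients. Suppose that a selection method, run on half of the sample, recovers with probability tending uniformly to one a model of dimension $s$ that satisfies A1–A4. Theorem 3 then applies to the other half with $p=s$. Its lower bound holds even if that model is known, so honest intervals of length $O(n^{-1/2})$ do not exist over this class once $s\to\infty$.

The next theorem shows that A4 cannot be removed from Theorem 3.

**Theorem 4.** Let $\kappa\ge20\cdot4^T$, let $p$ be sufficiently large, and let $n\ge p\log^{30}p$. Then
$$L(\mathcal P)\ge c\sqrt{\frac p{n\log^{(T)}p}} .$$
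The bound holds even if the design is known and all randomization probabilities are at least $(\log p)^{-28}$.

With two stages, for example, the possible reduction in squared length relative to $p/n$ is $(\log p)^{1-o(1)}$ over $\mathcal P_c$, but at most of order $\log\log p$ over $\mathcal P$.

## 5. Discussion

Under completeness, nested nonregularity costs at most a power of $\log\log p$ beyond the one-stage problem. The reason is that the trial data can stand in for almost $\log p$ independent calls to a simulator, and Monte Carlo planning needs little more than $\varepsilon^{-2}$ calls for accuracy $\varepsilon$ at any fixed depth. Without completeness, a linear model can extrapolate from some patients to others with large signed weights. The construction behind Theorem 4 exploits this at every stage.

Three questions remain open. We do not know whether the power of $\log\log p$ in Theorem 3 can be removed. We do not know whether completeness is needed when all randomization probabilities are bounded away from zero. Finally, we have not given an efficient algorithm for Steps 2–4 or optimized the constants, so the results are benchmarks for practical procedures.

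## Appendix: Proofs

### A.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* By (1), $H_{t+1}$ has compact support. The bounded Borel functions $\phi$ for which $E\{\phi(H_{t+1})\mid Z_t\}$ is linear form a vector space that is closed under bounded pointwise limits. Because $H_{t+1}$ has an intercept, this space contains $|h^\top\psi-w|$ for all $\psi$ and $w$. By piecewise linear approximation it contains $\cos(h^\top\psi)$ and $\sin(h^\top\psi)$. By the monotone class theorem it contains every bounded Borel function.

Hence $K_t(Z_t,B)=P(H_{t+1}\in B\mid Z_t)$ almost surely. By continuity in $z$, the measure $K_t(z,\cdot)$ is nonnegative with mass one for every $z$ in the support of $Z_t$. That support contains both $z(h,1)$ and $z(h,-1)$, since both treatments have positive probability.

By (1), the function $h\mapsto\int\phi\,dK_t(z(h,a),\cdot)$ has $L_2$ norm at most $\sqrt\kappa\,\|\phi\|_{L_2}$, where the norms refer to the laws of $H_t$ and $H_{t+1}$. Apply this bound $t-1$ times, starting from $\phi(h)=|z(h,a_t)^\top\theta|$, whose norm is at most $\sqrt\kappa\|\theta\|_{\Sigma_t}$. ∎

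*Proof of Lemma 2.* Rotate so that $\Gamma=\operatorname{diag}(\lambda_1,\ldots,\lambda_N)$. Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Omega\ge1$, let $k_\lambda$ be the deconvolution kernel with Fourier transform
$$\hat k_\lambda(\omega)=\chi(\omega/\Omega)\,e^{(\lambda-1)\omega^2/2}.$$
Its convolution with $N(0,\lambda)$ is the function $\varphi_\Omega$ with transform $\chi(\omega/\Omega)e^{-\omega^2/2}$.

Cauchy–Schwarz and Plancherel give $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$. Therefore, with $\varphi$ the standard normal density,
$$\|k_\lambda\|_1+\|k_\lambda'\|_1\le e^{C(1+\lambda)\Omega^2},\qquad\|\varphi_\Omega-\varphi\|_1\le Ce^{-\Omega^2/4}.$$
Put $\tilde\Psi=\Psi*(k_{\lambda_1}\otimes\cdots\otimes k_{\lambda_N})$. The difference of the two means is at most
$$\|\varphi_\Omega^{\otimes N}-\varphi^{\otimes N}\|_1\le(1+Ce^{-\Omega^2/4})^N-1.$$
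This is at most $1/N$ when $\Omega^2$ is a large constant multiple of $\log N$. The bounds on $\tilde\Psi$ and its gradient follow from $\sum_i(1+\lambda_i)\le2N$. ∎

*Proof of Lemma 3.* Let $\Gamma=EU_iU_i^\top$. Applied to $e^{\zeta^\top u}$, formula (5) gives $X_\zeta=\prod_{i\le M}(1+\zeta^\top U_i/m)$. The Poisson generating function yields
$$EX_\zeta=e^{\zeta^\top u},\qquad EX_\zeta X_{\zeta'}=\exp(\zeta^\top u+\zeta'^\top u+\zeta^\top\Gamma\zeta'/m).$$
We may differentiate at $\zeta=\zeta'=0$, because $\prod_{i\le M}(1+\|U_i\|)^2$ is integrable. Thus, for every polynomial $\phi$,
$$E\hat\phi=\phi(u),\qquad E\hat\phi^2=\sum_j\frac{\langle\nabla^j\phi(u),(\Gamma/m)^{\otimes j}\nabla^j\phi(u)\rangle}{j!}\le\sum_j\frac{(\tau/4)^j}{j!}\|\nabla^j\phi(u)\|^2,\tag{6}$$
where tensors carry the Euclidean norm.

The function $\Phi$ is entire, and Parseval's identity for Hermite polynomials gives
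$$\sum_j\tau^j\|\nabla^j\Phi(u)\|^2/j!=E\Psi^2\{N(u,\tau I)\}.\tag{7}$$
Let $\Phi_k$ be the Taylor polynomials of $\Phi$ at zero. Use (7) at zero together with $(j+l)!\le2^{j+l}j!\,l!$. This gives
$$\|\nabla^j\Phi_k(u)\|\le\sum_l\|\nabla^{j+l}\Phi(0)\|\,\|u\|^l/l!\le C'(2/\tau)^{j/2}\sqrt{j!},$$
with $C'$ independent of $j$ and $k$. By (6) and dominated convergence, $\hat\Phi_k$ is Cauchy in $L_2$. It equals $\hat\Phi$ once $k\ge M$, so (6) also holds for $\Phi$. By (7), $\hat\Phi$ has the same mean as $\Psi\{N(u,\tau I)\}$ and no larger second moment. ∎

### A.2. Proof of Theorem 1

For the analysis, change coordinates so that every $\Sigma_t=I$. We use the following inequality (Rudelson 1999; Tropp 2015, Section 1.6). If $X$ has dimension at most $2p$, $\|X\|^2\le\kappa p$, $\|EXX^\top\|\le\kappa$ and $n\ge p\log p$, then
$$E\|\mathbb P_nXX^\top-EXX^\top\|\le C\sqrt{p\log p/n}.\tag{8}$$
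It applies to $Z_t$ and $Z_t^a$ in each part of the sample. With probability tending to one, all the empirical Gram matrices are therefore within $1/4$ of their means, and the empirical versions of $F_t$ are $C$-Lipschitz as in (2).

*The pilot.* Put $S_t^*=Z_t^\top\theta_t-v(H_{t+1},\theta_{t+1})$. By A1–A3, the vector $Z_t(R_t-S_t^*)$ has mean zero and expected squared norm at most $Cp$. The error $\bar\theta_t-\theta_t$ is the sum of two terms. One is the sample mean of this vector multiplied by an inverse Gram matrix. The other has norm at most $C\|\bar\theta_{t+1}-\theta_{t+1}\|$. Backward induction gives $\|\bar\theta_t-\theta_t\|=O_P(\sqrt{p/n})$.

By A3, truncation does not increase the error of a fitted Q-function. Hence $\|S_t-S_t^*\|_{L_2}=O_P(\sqrt{p/n})$. Also, with probability tending to one, $\theta_{t+1}$ lies in the ball that defines $d$.

*The discrepancy of the true design.* Condition on the first part, and put $\phi_\theta=v(H_{t+1},\theta)-v(H_{t+1},\bar\theta_{t+1})$. The vector in the definition of $d(P)$ equals
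$$\hat\Sigma_t^{-1}(\mathbb P_n-E)Z_t\phi_\theta+(\hat\Sigma_t^{-1}-I)EZ_t\phi_\theta .$$
It suffices to consider $\theta=\bar\theta_{t+1}+2\varrho u$ with $\|u\|\le1$. By (2) and (8), the second term is uniformly $O_P(\varrho\sqrt{p\log p/n})$.

For the first term, symmetrize the process $(\mathbb P_n-E)(Z_t^\top e)\phi_\theta$, indexed by $\|e\|,\|u\|\le1$. Define
$$\|(e,u)\|_*=\max_{i,a}\max\{|Z_{ti}^\top e|,\ |Z_{t+1,i}^{a\top}u|\}.$$
Let $\Lambda^2$ be the largest operator norm of the empirical Gram matrices of $Z_t$ and $Z_{t+1}^{\pm1}$. By (8), $E\Lambda^2\le C$. Use
$$|fg-f'g'|\le|f-f'||g|+|f'||g-g'|,\qquad|\phi_\theta-\phi_{\theta'}|\le\max_a|Z_{t+1}^{a\top}(\theta-\theta')|.$$
These show that, given the data, the symmetrized process has sub-Gaussian increments for the metric $C\varrho\Lambda n^{-1/2}\|\cdot\|_*$.

Let $\mathcal N(r)$ be the covering number of the index set for $\|\cdot\|_*$. The dual Sudakov inequality (Ledoux and Talagrand 1991, Section 3.3) states that $r\sqrt{\log\mathcal N(r)}\le CE\|\xi\|_*$ for a standard Gaussian vector $\xi$. Here $E\|\xi\|_*\le C\sqrt{p\log n}$. A volume comparison also gives $\log\mathcal N(r)\le4p\log(1+C\sqrt p/r)$, and the diameter is at most $C\sqrt p$.

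Use the volume bound for $r\le1$ and the Sudakov bound for $r>1$. Dudley's entropy integral is then at most $C\sqrt{p\log n}\,\log p$. Since $n\ge p\log^4p$,
$$d(P)=O_P\big(\varrho\sqrt{p\log n/n}\,\log p\big)=O_P\big(\varrho/\sqrt{\log p}\big)=O_P(\epsilon_{n,p}).$$

This bound did not use A4. Under A4 the true design is feasible in Step 2, so $d(\tilde P)\le d(P)+1/n$. Under the assumption of Remark 3, $P^*$ is feasible and $d(P^*)\le d(P)+C\varrho/\sqrt{\log p}$, which serves equally well.

*Conclusion.* We have $\theta_t-\hat F_t(\theta_{t+1})=\hat\Sigma_t^{-1}\mathbb P_nZ_tS_t^*$ and $EZ_tS_t^*=EZ_tR_t$. With (3), these give
$$\theta_t-b_t-\tilde F_t(\theta_{t+1})=\hat\Sigma_t^{-1}(\mathbb P_n-E)Z_t(S_t^*-S_t)+(\hat F_t-\tilde F_t)(\theta_{t+1})-(\hat F_t-\tilde F_t)(\bar\theta_{t+1}).$$
The centered average has conditional mean square at most $\kappa p\|S_t-S_t^*\|_{L_2}^2/n'$, so the first term is $O_P(p/n)$. The rest has norm at most $Cd(\tilde P)$. Applying (2) to $\tilde F_t$ and inducting backward gives $\|\theta_t-\vartheta_t(b)\|=O_P(\epsilon_{n,p})$. Take $t=0$. ∎

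### A.3. Proof of Theorem 2

Since $W$ is positively homogeneous, we may work in the units of Step 3, in which $2\tau=1/(\kappa p)$. Define
$$D_t(z)=z^\top\{\vartheta_t(b)-\vartheta_t(y')\},\qquad G_t(h)=v\{h,\vartheta_t(b)\}-v\{h,\vartheta_t(y')\}.$$
Then
$$D_t(z)=z^\top(b_t-y_t')+\int G_{t+1}(h)\,\tilde K_t(z,dh),\qquad W(b)-W(y')=b_0-y_0'+E_{H_1}G_1(H_1).\tag{9}$$
Moreover, $G_t$ is obtained from $D_t$ exactly as $\hat G_{t,j}$ is obtained from $\hat D_{t,j}$.

Let $\|\cdot\|_q$ denote the $L_q$ norm over all randomness, including $y'$. The bounds below are uniform over $h$ and $z$ in the supports. By Lemma 1, $\tilde K_t(z,\cdot)$ is a probability law. Since $|G_t(h)|\le\sum_a|D_t(z(h,a))|$, backward induction in (9) gives
$$\|D_t(z)\|_4+\|G_t(h)\|_4\le C.$$

*Accuracy of the ideal planner.* We claim that
$$\|\hat D_{t,j}(z)-D_t(z)\|_2+\|\hat G_{t,j}(h)-G_t(h)\|_2\le C2^{-j}.\tag{10}$$
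The bound for $\hat G$ follows from that for $\hat D$, because the maximum is Lipschitz. The cases $j=0$ and $t=T$ are immediate.

Suppose that (10) holds at stage $t+1$. Given $y'$, the sum in (4) telescopes in expectation. The conditional bias is therefore
$$\int E\{\hat G_{t+1,j}(h)-G_{t+1}(h)\mid y'\}\,\tilde K_t(z,dh),$$
whose $L_2$ norm is at most $C2^{-j}$. The summands in (4) are conditionally independent, and those at level $i$ have second moment at most $C4^{-i}$. The expected conditional variance is thus at most
$$4^{-j}+\sum_{i\le j}\frac{C4^{-i}}{J4^{j-i}}\le C4^{-j}.$$
This proves (10).

Truncation at $2^J$ changes $G_1$ by at most $2^{-J}G_1^2$. Hence the output of the ideal planner is within $C2^{-J}$ of $G_1(H_1)$ in $L_2$.

*Number of queries.* If $\hat D_{t+1,i}$ uses at most $A4^i$ queries for every $i$, then $\hat D_{t,j}$ uses at most $(1+3J^2A)4^j$. Therefore
$$4^J\le N\le C4^JJ^{2T-2},\qquad N\log N\le Cc_0\log p.$$

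*Replication.* Given $\mathcal L$ and $y'$, the vector $x$ is Gaussian. It has the same mean as the ideal answers and a known covariance matrix with diagonal entries at most one. Apply Lemma 2 to $2^{-J}\Psi_{\mathcal L}$ and rescale. The conditional mean changes by at most $2^J/N\le2^{-J}$. By Jensen's inequality, $g=E_{\mathcal L}\tilde\Psi_{\mathcal L}(x)$ satisfies
$$\|E(g\mid y')-E_{H_1}G_1(H_1)\|_2\le C2^{-J}.$$

*Variance.* Write $y_t''=b_t+\sqrt{2\tau}\,\tilde\Sigma_t^{-1/2}\xi_t$ with $\xi$ standard Gaussian. Each $z_i$ is generated by the simulator under a treatment sequence that is fixed by the position of query $i$ in the recursion. By Lemmas 1 and 2, the derivative of $g$ with respect to $\xi$ in a unit direction $e=(e_t)$ is, in absolute value, at most
$$\sqrt{2\tau}\;2^JN^{CN}\sum_{i\le N}E_{\mathcal L}\big|z_i^\top\tilde\Sigma_{t_i}^{-1/2}e_{t_i}\big|\le Cp^{-1/2}N^{CN+2}.$$
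For small $c_0$ this is at most $p^{-1/4}$. The Gaussian Poincaré inequality gives $\operatorname{var}(g\mid y')\le p^{-1/2}$.

Finally, $\|b_0-y_0'\|_2\le p^{-1/2}$. With (9), these bounds give
$$\|\hat W-W(b)\|_2\le C(2^{-J}+p^{-1/4}).$$
By maximality of $J$, we have $2^{-J}\le C(\log\log p)^{T-1/2}/\sqrt{\log p}$. The unit of measurement is $C\sqrt{p/n}$, and the result follows. ∎

### A.4. Proof of the Upper Bound in Theorem 3

Condition on the first two parts, on the event that Step 2 is well defined and the Gram matrices are as in Appendix A.2. Since $|S_t|\le2\kappa$, Condition A3 gives $E\{(R_t-S_t)^2\mid Z_t\}\le C$. Each of the $T+1$ diagonal blocks of $EU_iU_i^\top$ is therefore bounded by $CI$, and hence so is the whole matrix.

For large $C_0$, Lemma 3 applies. The auxiliary noise in Step 3 can first be averaged out, which leaves $\Phi$ unchanged and does not increase the risk. By (3), the mean of $U_i$ corresponds to the vector $b$ of Theorem 1.

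Let $w$ be $W(b)$ truncated to $[-\kappa,\kappa]$. By Lemma 3 and Theorem 2, $E(\hat\Phi-w)^2\le C\epsilon_{n,p}^2$. We have $\hat V=\hat\Phi$ unless $M>n'$, an event of probability at most $e^{-cn}$. Since $|V|\le\kappa$, we also have $|w-V|\le|W(b)-V|$. Theorem 1 and Chebyshev's inequality complete the proof. ∎

### A.5. Two Pairs of Priors

Cai and Low (2011, Lemma 1), together with Bernstein's theorem on approximating $|u|$, give the following. For each even $k$ there are symmetric laws $\nu_\pm$ on $[-1,1]$ with the same first $k$ moments and
$$\int|u|\,d\nu_+-\int|u|\,d\nu_-\ge c/k.\tag{11}$$

The second pair uses the polynomial method for the collision problem (Aaronson and Shi 2004), the small-range distributions of Zhandry (2012), and the duality described by Bogdanov et al. (2016).

**Lemma 4.** For every integer $k\ge1$ there are an integer $B(k)\asymp k^8$, a random unit vector $x\in\mathbb R^{B(k)}$ with $Exx^\top=I/B(k)$, and laws $\pi_\pm$ on $\{-1,1\}^{B(k)}$ with the following properties. The two laws have the same marginal on every set of $k$ coordinates, and $f(s)=E(x^\top s)_+\in[0,1]$ satisfies
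$$\int f\,d\pi_+-\int f\,d\pi_-\ge1/20.$$

*Proof.* Let $\ell$ be the power of two in $[10^4k^4,\,2\cdot10^4k^4)$, and put $B(k)=\ell^2$. Let $\chi_1,\ldots,\chi_\ell$ be the columns of a Hadamard matrix. Define
$$x=\ell^{-1}(\varepsilon_1\chi_I,\ldots,\varepsilon_\ell\chi_I),$$
where $I$ is uniform on $[\ell]=\{1,\ldots,\ell\}$ and the $\varepsilon_i$ are independent random signs. This vector has the stated norm and second moments. For a map $g:[\ell]\to[\ell]$, put $s(g)=(\chi_{g(1)},\ldots,\chi_{g(\ell)})$. Then
$$x^\top s(g)=\sum_{i:\,g(i)=I}\varepsilon_i,\qquad E\{x^\top s(g)\}^2=1.$$

Let $\mathcal U=\{0,1,1/2,1/3,\ldots\}$. For $u=1/q$, draw $g$ as the composition of independent uniform maps $[\ell]\to[q]\to[\ell]$. For $u=0$, draw $g$ uniformly. The first map induces a given partition of $j$ arguments into $l$ classes with probability $u^{j-l}\prod_{i<l}(1-iu)$. Hence the law of any $j$ values of $g$ is a polynomial in $u\in\mathcal U$ of degree less than $j$.

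It follows that $\phi(u)=E|x^\top s(g)|\in[0,1]$ is continuous on $\mathcal U$. Considering the event that $I$ has exactly one preimage gives $\phi(0)\ge1/e$. Since $g$ takes at most $q$ values, Cauchy–Schwarz gives $\phi(1/q)\le\sqrt{q/\ell}$. In particular, $\phi(u_0)\le0.1$ at $u_0=1/(100k^4)$.

Suppose that a polynomial $P$ of degree at most $k$ were within $0.05$ of $\phi$ on $\mathcal U$. On $[0,1/(2k^2)]$, Markov's inequality for polynomials gives $\|P'\|_\infty\le4k^4\|P\|_\infty$. Every point of this interval is within $1/(8k^4)$ of a point of $\mathcal U$ in the interval. Thus $\|P\|_\infty\le1.05+\|P\|_\infty/2$, and so $\|P'\|_\infty\le8.4k^4$. This gives $P(0)-P(u_0)\le0.084$. But $P(0)-P(u_0)\ge1/e-0.2>0.16$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $\mathcal U$ of total variation one that annihilates these polynomials and integrates $\phi$ to at least $0.05$. Its positive and negative parts each have mass $1/2$. Mixing the law of $s(g)$ over the two normalized parts gives $\pi_\pm$. The gap in $E|x^\top s|$ is at least $0.1$, and $f(s)=E|x^\top s|/2$ by symmetry. ∎

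### A.6. Proof of Theorem 4 and of the Lower Bound in Theorem 3

*Parameters.* Let $k_1$ be the smallest even integer at least $2\log_2p$. For $t<T$, put $B_t=B(k_t)$ and let $k_{t+1}$ be the smallest even integer at least $\log_2(8B_t)$. Put $B_T=1$. For large $p$, the $k_t$ decrease in $t$ and $k_t\asymp\log^{(t)}p$. Define
$$r=k_T^3,\qquad D=\prod_{t=1}^T rB_t\le\log^9p,\qquad m_1=\lfloor(p-2)/D\rfloor,\qquad m_{t+1}=m_trB_t,$$
$$w^2=\frac{k_Tp}{200n},\qquad\eta=(\log p)^{-28}.$$
Then $p/2\le m_{T+1}\le p-2$.

Stage $t$ has coordinates $0,1,\ldots,m_{t+1}$. The positive coordinates are divided into $m_t$ *units*, each consisting of $r$ *blocks* of size $B_t$. For $t<T$, coordinate $j$ of stage $t$ is identified with unit $j$ of stage $t+1$.

*The trial.* There are four types of state:

- the null state, $O_t=0$;
- the feeder, $O_t=e_0$;
- the anchors, $O_t=e_j$ with $j\ge1$;
- the probes.

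A random probe of a unit is obtained by choosing one of its blocks uniformly and placing there the vector $x$ of Lemma 4, with $k=k_t$. At stage $T$ take $x=1$, so that probes and anchors coincide.

At stage 1 the four types are equally likely, and the anchor or unit is uniform. Treatment 1 has probability $\eta$ at probes of stages $t<T$, and probability $1/2$ elsewhere. From the null state, or under treatment $-1$, the reward is zero and the next state is null. Under treatment 1, the rules are as follows.

| State | Reward | Next state, if $t<T$ |
|---|---|---|
| feeder | $-1$ | the feeder or a uniform anchor, each with probability $1/2$ |
| anchor $j$, $t<T$ | $-c_{t+1}$ | a random probe of unit $j$ |
| probe $x$ | $N(x^\top\gamma_t,1)$ | null |

The known constants $c_t\in[0,w]$ are specified below. The unknown parameter is $\gamma_T\in[-w,w]^{m_{T+1}}$. It determines the earlier coefficients through
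$$V_{t,j}=E(x^\top\gamma_t)_+,\qquad\gamma_{t-1,j}=V_{t,j}-c_t,$$
where $x$ is a random probe of unit $j$ at stage $t$. Since $0\le V_{t,j}\le\|\gamma_t\|_\infty$, we have $\|\gamma_t\|_\infty\le w$ at every stage. Our assumption on $n$ gives $w\sqrt{B_t}\le1$.

*Verification of A1–A3.* Backward induction shows that
$$Q_t(H_t,a)=\tfrac12(1+a)\,O_t^\top(\gamma_{t,0},\gamma_t^\top)^\top,$$
where the feeder coefficient satisfies $\gamma_{t,0}\in[-1,-1/2]$. In particular, the feeder has optimal value zero. Conditions A2 and A3 follow.

Let $\Xi_t=\operatorname{diag}(1,1,I/m_{t+1})$. The null state, the feeder and the set of anchors each have probability at least $4^{-t}$ and balanced randomization. For any coefficients, with intercept $\beta_*$,
$$\beta_*^2+(\beta_*+\beta_0)^2+\operatorname{avg}_j(\beta_*+\beta_j)^2\ge\tfrac15\big(\beta_*^2+\beta_0^2+\operatorname{avg}_j\beta_j^2\big).$$
Hence $\Sigma_t\succeq(4^{-t}/5)\,I_2\otimes\Xi_t$. Probes are isotropic unit vectors, so
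$$EZ_t^aZ_t^{a\top}\preceq4I_2\otimes\Xi_t,\qquad Z_t^aZ_t^{a\top}\preceq4p\,I_2\otimes\Xi_t.$$
Thus A1 holds with $\kappa=20\cdot4^T$.

*The priors.* A unit with sign $s\in\{-1,1\}$ is generated recursively. At stage $T$, its coefficients are $w$ times iid draws from $\nu_s$ in (11), with $k=k_T$. At stage $t<T$, each block independently draws a sign vector from $\pi_s$. The corresponding units of stage $t+1$ are then generated independently with those signs. Under the prior $\Pi_s$, all units of stage 1 are independent and have sign $s$.

*The values are separated.* Define $c_t$ and $\Delta_t$ by
$$c_T\pm\Delta_T=w\int u_+\,d\nu_\pm,\qquad c_t\pm\Delta_t=\Delta_{t+1}\int f\,d\pi_\pm\quad(t<T),$$
using Lemma 4 with $k=k_t$. Then $c_t,\Delta_t\in[0,w]$ and $\Delta_t\ge\Delta_{t+1}/40$, so $\Delta_1\ge cw/k_T$.

We claim that a unit with sign $s$ satisfies
$$\|V_{t,j}-c_t-s\Delta_t\|_2\le(T-t+1)\,w/\sqrt r .\tag{12}$$
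At stage $T$ this is the variance bound for an iid mean. At an earlier stage, consider a block with coefficient vector $\gamma$ and sign vector $\sigma$. Its mean probe value differs from $\Delta_{t+1}f(\sigma)$ by at most $\|\gamma-\Delta_{t+1}\sigma\|/\sqrt{B_t}$. By induction, this has $L_2$ norm at most $(T-t)w/\sqrt r$. The average of $\Delta_{t+1}f(\sigma)$ over the $r$ blocks has mean $c_t+s\Delta_t$ and standard deviation at most $w/\sqrt r$. This proves (12), whose right side is $o(\Delta_1)$.

The optimal value is
$$V=\tfrac14\operatorname{avg}_jV_{1,j}+\tfrac14\operatorname{avg}_j(\gamma_{1,j})_+ .$$
If $T=1$, the two averages coincide. If $T\ge2$, the second has the same mean under both priors, because $\pi_\pm$ have the same one-coordinate marginals. Its variance is at most $w^2/m_1$. In either case, there are numbers $v_\pm$ such that
$$V=v_s+o_P(\Delta_1)\ \text{ under }\Pi_s,\qquad v_+-v_-\ge\Delta_1/2.\tag{13}$$

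*The data are indistinguishable.* The law of the states and treatments does not depend on $\gamma_T$, so we condition on them. Put $\rho=4n/p$ and $\rho'=2n\eta/m_1$. By Chernoff's bound, the following hold with probability $1-o(1)$:

- each coordinate of stage $T$ supplies at most $\rho$ Gaussian rewards;
- each block of an earlier stage supplies at most $\rho'$.

Since probes are unit vectors, the information matrix of an earlier block is then at most $\rho'I$. All rewards can therefore be simulated, by a linear map and added noise, from independent observations
$$Y_{T,j}\sim N(\gamma_{T,j},1/\rho),\qquad Y_{t,j}\sim N(\gamma_{t,j},1/\rho')\quad(t<T).$$

The *data of a unit* are the observations attached to its coordinates and to those of its descendants. We show that their laws under the two signs are within $2^{-k_t}$ in total variation for a unit of stage $t$.

At stage $T$, expand the Gaussian likelihood ratio in Hermite polynomials. The $j$th polynomial has $L_1$ norm at most $\sqrt{j!}$, and the terms of order up to $k_T$ cancel. For one coordinate, the distance is therefore at most
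$$\sum_{j>k_T}\frac{(w\sqrt\rho)^j}{\sqrt{j!}}\le\sum_{j>k_T}\Big(\frac{ew^2\rho}{k_T}\Big)^{j/2}\le4^{-k_T}.$$
For the whole unit it is at most $r4^{-k_T}\le2^{-k_T}$.

For $t<T$, adjoin $Y_{t,j}$ to the data of unit $j$ of stage $t+1$. Replacing $Y_{t,j}$ by pure noise changes either law by at most $w\sqrt{\rho'}/2$, and
$$w^2\rho'\le k_TD\eta\le(\log p)^{-18}.$$
Since $B_t\le C\log^8p$, the two augmented laws $M_\pm$ are within
$$2^{-k_{t+1}}+(\log p)^{-9}\le\delta:=1/(4B_t).$$
We can thus write $M_\pm=(1-\delta)M_0+\delta M'_\pm$ for probability laws $M_0,M'_\pm$. The data of a block can be generated by revealing each of its $B_t$ signs independently with probability $\delta$. If at most $k_t$ signs are revealed, the laws under $\pi_+$ and $\pi_-$ agree. More are revealed with probability at most $(B_t\delta)^{k_t+1}\le4^{-k_t}$. Summing over the $r\le2^{k_t}$ blocks completes the induction.

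The two mixture laws of the whole sample are therefore within $m_12^{-k_1}+o(1)=o(1)$ in total variation.

*Conclusion.* By (13), under $\Pi_s$ an honest interval contains a point within $\Delta_1/8$ of $v_s$ with probability at least $1-\alpha-o(1)$. Under $\Pi_+$ it therefore does so for both signs with probability at least $1-2\alpha-o(1)$. On that event its length is at least
$$\Delta_1/4\ge cw/k_T\ge c\sqrt{p/(n\log^{(T)}p)}.$$
This proves Theorem 4.

For the lower bound in Theorem 3, use the construction with one stage, which is essentially that of Cai and Low (2011). It has balanced randomization and needs only $\kappa\ge80$ and $n\ge p\log^4p$. Append $T-1$ stages with $H_t=1$, $R_t=0$ and balanced randomization. The resulting design is complete, and neither the value nor the information in the data changes. ∎
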